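# How Long Belief Function Projection Stays Ignorant

Claude

*Autonomous unpublished manuscript*

## Abstract

A planner that projects a belief function through a sequence of actions loses information at every step. This paper asks how long Chrisman's projection rule takes to shed ignorance that the actions themselves have already removed. Suppose the actions are exact probabilistic transitions on $n$ states, and any $\tau$ consecutive actions at least halve the dependence on the starting state. The rule then recovers from total ignorance in $O(\tau\min\{n,\ \tau+\log n\})$ steps. For $\log n\le\tau^{\tau/5}$ this is sharp, and no scheme that carries only bounds on event probabilities from step to step does better in the worst case. In the same range, if the actions are only specified to within $\varepsilon$, the worst-case long-run ignorance has the order of $\varepsilon$ times this recovery time, capped at 1. The true ignorance is $O(\varepsilon\tau)$. The proofs identify iterated projection with the evolving set process of Morris and Peres, and bound the absorption time of that process without assuming laziness or a lower bound on stationary probabilities.

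## 1 Introduction

[Chrisman, 1992] models an action by one belief function for each prestate, and gives a closed-form rule for projecting a belief through it. After one action the rule gives the exact lower probability of every event. It nevertheless admits distributions that cannot occur, and the next projection treats these as possible. Over a long plan, then, some of the reported ignorance belongs to the model and some is produced by the rule.

To separate the two, start from total ignorance and execute actions whose probabilities are known exactly. If any $\tau$ consecutive actions halve the dependence on the starting state, the true ignorance disappears on the time scale $\tau$. How long does the projected ignorance last?

On $n$ states, the worst-case answer is

$$\Theta\big(\tau\min\{n,\ \tau+\log n\}\big),\qquad\text{provided }\log n\le\tau^{\tau/5}.$$

The upper bound holds for all $n$, and beyond the stated range the answer levels off at $\tau^{\Theta(\tau)}$. The delay is thus quadratic once there are $\tau$ states, and it is still only quadratic with $2^\tau$ states.

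The tradeoff between precision and cost in projection was studied by [Ha and Haddawy, 1996]. Convergence to a unique limit was proved for regular interval Markov chains, and for approximations of them, by [Škulj, 2007]. The true bounds for a given event can be computed by a backward recursion [de Cooman et al., 2009], and their width was estimated by [Škulj, 2016]. I know of no earlier estimate of the recovery time of a forward projection. The closest mathematical results concern evolving sets [Morris and Peres, 2005]. Expressed in terms of $\tau$, they give $O(\tau^2\log(1/\pi_{\min}))$ for lazy chains, where $\pi_{\min}\le1/n$ is the least stationary probability. The present bound separates the logarithm from the square, replaces $1/\pi_{\min}$ by $n$, and allows nonlazy actions that change at every step.

Section 2 gives an example of the difficulty, and Section 3 fixes the definitions. Section 4 connects projection to evolving sets. Section 5 proves the upper and lower bounds, and Section 6 extends both to imprecise actions.

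## 2 Iteration Problems

Consider a variation on Chrisman's rock thrower. An agent throws rocks until one crosses a river, and each throw succeeds with probability $1/2$. After a failure it must find another rock. The model does not say how long this takes, only that a throw occurs at least once in every $k$ steps.

The states are $done$ and the waiting times $0,\dots,k-1$. A waiting time $x>0$ becomes $x-1$, and $done$ is permanent. From $0$, the outcome has mass $1/2$ on $\{done\}$ and mass $1/2$ on $\{0,\dots,k-1\}$. Whatever the delays are, the agent finishes within $t$ steps with probability at least $1-2^{-\lfloor t/k\rfloor}$.

Now project from total ignorance and follow one focal element. As long as it contains any waiting time it contains $0$, so a throw is entertained at every step. A success removes the largest waiting time, and a failure restores all of them. The focal element shrinks to $\{done\}$ only after $k$ consecutive successes. The projected belief in $done$ is therefore at most $t2^{-k}$.

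With $k=20$ and $t=200$, the model guarantees success with probability above $99.9\%$, while the projected belief is below $0.02\%$. Each of the 200 projections was the best possible given its input. So with unrestricted imprecision, recovery can be exponentially slow. We will see that exact actions on a frame of this size are slowed at most quadratically.

## 3 Modeling Plans

Let $\Omega$ have at most $n$ elements, where $n\ge2$. Logarithms written $\log$ have base 2. An *action* assigns a belief function $Bel(\cdot|x)$ on $\Omega$ to each $x\in\Omega$. A stochastic matrix $P$ is *consistent* with the action if $P(x,A)\ge Bel(A|x)$ for all $x$ and $A$. The action is *exact* if every $Bel(\cdot|x)$ is a probability, and it is then identified with its matrix. A *plan* is a sequence of actions.

Let $L_0$ be the vacuous belief, which is 1 on $\Omega$ and 0 on every other set. Chrisman's rule, applied to the $i$th action, is

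$$L_i(A)=\sum_{B\ne\emptyset}m_{i-1}(B)\min_{x\in B}Bel_i(A|x),\tag{1}$$

where the masses are defined by $L_{i-1}(A)=\sum_{B\subseteq A}m_{i-1}(B)$. Writing the minimum as an integral of indicators gives the Choquet form

$$L_i(A)=\int_0^1L_{i-1}\big(\{x:Bel_i(A|x)\ge u\}\big)\,du.\tag{2}$$

A minimum of belief functions need not be a belief function, so some masses may become negative. This does no harm. By (2), each $L_i$ is monotone, and $\nu P\ge L_i$ whenever the distribution $\nu$ satisfies $\nu\ge L_{i-1}$ and $P$ is consistent with the action. Also by (2), a more informative initial belief can only increase $L_i$. Upper bounds on ignorance proved for the vacuous start therefore hold for every start.

The *projected ignorance* is the gap between plausibility and belief:

$$I_t(A)=1-L_t(A)-L_t(\bar A),\qquad I_t=\max_AI_t(A).$$

The *true ignorance* $J_t$ is the largest width, over events $A$, of the range of $(\nu P_1\cdots P_t)(A)$, as $\nu$ varies over all distributions and the $P_i$ over consistent matrices.

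Write $\|\cdot\|$ for total variation distance, and let $\delta(P)=\max_{x,y}\|P(x,\cdot)-P(y,\cdot)\|$. This is Dobrushin's coefficient, which is submultiplicative. An exact plan is *$\tau$-mixing*, for an integer $\tau\ge1$, if every product of $\tau$ consecutive actions has $\delta\le1/2$. Such a plan has $J_t\le2^{-\lfloor t/\tau\rfloor}$.

The lower bounds will apply to more than rule (1). A *stepwise scheme* for a plan is any sequence of set functions $L'_i$ with two properties:

1. Every distribution dominates $L'_0$.
2. If $\nu\ge L'_{i-1}$ and $P$ is consistent with the $i$th action, then $\nu P\ge L'_i$.

The scheme may be chosen with the whole plan in view. Its only limitation is that each step must be justified by the event bounds of the step before.

A *joint realization* of an action is a random family of nonempty sets $\Gamma(x)$ such that, with $\Gamma(B)=\bigcup_{x\in B}\Gamma(x)$,

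$$\Pr(\Gamma(B)\subseteq A)=\min_{x\in B}Bel(A|x)\qquad\text{for all }A\text{ and all }B\neq\emptyset.$$

One exists whenever at most one state has more than one focal element, as in Section 2.

**Lemma 1** *Suppose the actions have joint realizations $\Gamma_i$, taken independently. Put $Z_0=\Omega$ and $Z_i=\Gamma_i(Z_{i-1})$. Then $L_i(A)=\Pr(Z_i\subseteq A)$, so each $L_i$ is a belief function. Every stepwise scheme satisfies $L'_i\le L_i$.*

**Proof:** The first claim follows from (1) by induction. For the second, $L'_0\le L_0$ is immediate. Assume $L'_{i-1}\le L_{i-1}$ and fix $A$. As in Theorem 2 of [Chrisman, 1992], form $\nu$ by moving each mass $m_{i-1}(B)$ to a point of $B$ that minimizes $Bel_i(A|\cdot)$. Choose a consistent $P$ with $P(x,A)=Bel_i(A|x)$ for all $x$. Then $\nu\ge L_{i-1}\ge L'_{i-1}$, and so $L'_i(A)\le(\nu P)(A)=L_i(A)$. □

## 4 Backward Interpretation

Equation (2) can be read as a random operation on the event being asked about. Fix a plan of length $t$, and let $U_1,\dots,U_t$ be independent and uniform on $(0,1)$. Work from the last action to the first:

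$$S_0=A,\qquad S_j=\{x:Bel_{t+1-j}(S_{j-1}|x)\ge U_j\}.\tag{3}$$

The process stays at $\emptyset$ or $\Omega$ once it gets there, and is then called *absorbed*. For an exact plan write

$$K_j=P_{t+1-j},\qquad K_{j,i}=K_jK_{j-1}\cdots K_{i+1},\qquad p_j(x)=K_j(x,S_{j-1}).$$

**Lemma 2** *For any plan, $L_t(A)=E\,L_{t-j}(S_j)$ for $0\le j\le t$. In particular, $L_t(A)=\Pr(S_t=\Omega)$. For an exact plan, the complements $\bar S_j$ have the law of the process started at $\bar A$, and*

$$I_t(A)=\Pr(S_t\notin\{\emptyset,\Omega\}),\tag{4}$$

$$\Pr(x\in S_j\mid U_1,\dots,U_i)=K_{j,i}(x,S_i)\qquad(i\le j).\tag{5}$$

**Proof:** The first statement is (2) applied $j$ times. For an exact plan, $\bar S_j=\{x:K_j(x,\bar S_{j-1})>1-U_j\}$, and ties have probability zero. This gives the law of the complements, and hence (4). Equation (5) follows by induction on $j$, because $x\in S_j$ has conditional probability $p_j(x)$, which is linear in the indicator of $S_{j-1}$. □

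When all $K_j$ equal one irreducible matrix, (3) is the evolving set process of its time reversal [Morris and Peres, 2005]. The complement symmetry, equation (5), and the martingale below are standard properties of that process. Equation (4) says that projected ignorance is its survival probability.

For lazy chains of conductance $\Phi$, the estimates of Morris and Peres give absorption in $O(\Phi^{-2}\log(1/\pi_{\min}))$ steps, with refinements from the conductance profile. Since $\Phi^{-1}=O(\tau)$, this yields the bound quoted in the introduction. There are versions for lazy inhomogeneous chains [Erb, 2023], and versions for nonlazy chains using modified notions of conductance [Montenegro, 2006]. These use different information about the chain, and can be better than Theorem 1 below in particular cases.

To measure the size of $S_j$, choose any distribution $\mu_t$ and set

$$\mu_{j-1}=\mu_jK_j,\qquad M_j=\mu_j(S_j).$$

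Then $M_j$ is a martingale, with increments

$$\Delta_j=M_j-M_{j-1}=\sum_x\mu_j(x)\big(\mathbf 1\{U_j\le p_j(x)\}-p_j(x)\big).\tag{6}$$

## 5 Recovery

In the next three lemmas the plan is exact, $\tau$-mixing, and long enough for the indices that appear. We twice use an elementary fact: a nonnegative sequence with $f_i\le f_{i-1}-f_{i-1}^2/\gamma$ satisfies $f_i\le\gamma/i$, since $1/f_i$ grows by at least $1/\gamma$ per step while $f_i>0$.

The first lemma drives $M_j$ toward 0 or 1.

**Lemma 3** *For every integer $b\ge1$, $\ E[M_{b\tau}(1-M_{b\tau})]\le4\tau/b$.*

**Proof:** Consider the first $\tau$ steps, and let $v_j(x)$ be the variance of $\mathbf 1\{x\in S_j\}$. Conditioning on $S_{j-1}$ and using the convexity of variance,

$$v_j(x)=E[p_j(x)(1-p_j(x))]+\operatorname{Var}p_j(x)\le E[p_j(x)(1-p_j(x))]+\sum_yK_j(x,y)v_{j-1}(y).$$

By (6) and the identity $\int_0^p(1-2u)\,du=p(1-p)$,

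$$E\sum_x\mu_j(x)p_j(x)(1-p_j(x))=E[\Delta_j(1-2U_j)]\le E|\Delta_j|.$$

Average the first display over $\mu_j$ and sum over $j$. With $h(x)=K_{\tau,0}(x,S_0)$, equation (5) gives

$$\sum_x\mu_\tau(x)h(x)(1-h(x))\le\sum_{j=1}^\tau E|\Delta_j|.$$

Let $H,H'$ be the values of $h$ at two independent draws from $\mu_\tau$. They have mean $M_0$ and differ by at most $1/2$. Hence

$$\operatorname{Var}H\le\tfrac14E|H-H'|\le\tfrac14E[H+H'-2HH']=\tfrac12M_0(1-M_0).$$

It follows that $\sum_{j\le\tau}E|\Delta_j|\ge E[H(1-H)]\ge\frac12M_0(1-M_0)$.

The same holds conditionally in each later block of $\tau$ steps. Put $f_i=E[M_{i\tau}(1-M_{i\tau})]$. Summing over the $i$th block,

$$f_{i-1}-f_i=\sum_jE\Delta_j^2\ge\frac1\tau\Big(\sum_jE|\Delta_j|\Big)^2\ge\frac{f_{i-1}^2}{4\tau}.\qquad\square$$

If every further halving of $M_j$ also took $\tau^2$ steps, the total would be $\tau^2\log n$. The main point of the proof is that small sets shrink much faster than that. The next lemma is proved in the Appendix.

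**Lemma 4** *Let $\ell\ge4$ and $M_0\le e^{-\ell}$. Put $b=\lceil15\ell+20000\,\tau/\ell\rceil$ and $s=3\tau b$. Then*

$$\Pr(M_s>e^{-2\ell})\le1/\ell.$$

Squaring the bound on the size thus takes $O(\tau\ell+\tau^2/\ell)$ steps. As $\ell$ doubles, the quadratic terms form a convergent series.

For small frames a different argument is better. It compares (1) with the disjunctive rule of [Smets, 1993], and then uses a routine estimate for coalescing random walks.

**Lemma 5** *For every integer $b\ge1$, $\ I_{b\tau}\le20n/b$.*

**Proof:** Let $R_i$ be the product of the $i$th block of $\tau$ actions, in order of execution. Put $Z_0=\Omega$. Let $Z_i$ be the set of outcomes of independent draws from $R_i(x,\cdot)$, one for each $x\in Z_{i-1}$.

We claim that $L_{i\tau}(A)\ge\Pr(Z_i\subseteq A)$. Let $S$ be obtained by running (3) from $A$ back through block $i$, independently of $Z_{i-1}$. Each event $x\in S$ is decreasing in the $U_j$. Decreasing events of independent variables are positively correlated [Harris, 1960]. So by Lemma 2 and induction,

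$$L_{i\tau}(A)=E\,L_{(i-1)\tau}(S)\ge\Pr(Z_{i-1}\subseteq S)\ge E\prod_{x\in Z_{i-1}}R_i(x,A)=\Pr(Z_i\subseteq A).$$

Consequently $I_{i\tau}\le\Pr(|Z_i|\ge2)\le E|Z_i|-1$.

Given $Z_{i-1}$ of size $r$, choose two disjoint subsets of size $s=\lfloor r/2\rfloor$. Let $\alpha_z$ and $\beta_z$ be the sums of $R_i(x,z)$ over the two subsets, and let $w_z=\min(\alpha_z,\beta_z)$. Pairing their members and using $\delta(R_i)\le1/2$ shows that $\sum_zw_z\ge s/2$. Any draw from the first subset that coincides with a draw from the second is redundant. The expected decrease in size is therefore at least

$$\sum_z\alpha_z(1-e^{-\beta_z})\ge\sum_z\frac{w_z^2}{1+w_z}\ge\frac{(s/2)^2}{n+s/2}\ge\frac{(r-1)^2}{20n},$$

where the middle step uses Cauchy–Schwarz. By Jensen's inequality, $f_i=E|Z_i|-1$ satisfies $f_i\le f_{i-1}-f_{i-1}^2/(20n)$. □

These estimates combine to bound the recovery time.

**Theorem 1** *There is an absolute constant $C$ such that, with*

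$$T=\big\lceil C\tau\min\{n,\ \tau+\log n,\ (4\tau)^\tau\}\big\rceil,$$

*every $\tau$-mixing exact plan on at most $n$ states has $I_t\le2^{-\lfloor t/T\rfloor}$.*

**Proof:** Consecutive portions of a $\tau$-mixing plan are $\tau$-mixing. By (4) and the Markov property, it suffices to show that (3), started from any set, is absorbed within $T$ steps with probability at least $1/2$. We treat the three terms of the minimum in turn.

By Lemma 5, $40n\tau$ steps suffice.

For the second term, run the process through three stages of predetermined length, with $\mu$ chosen arbitrarily at the end of the third.

1. Take $\lceil64e^8\tau\rceil\tau$ steps. By Lemma 3 and Markov's inequality, $\min(M,1-M)\le e^{-8}$ except with probability $1/8$. Passing to complements if necessary, assume $M\le e^{-8}$.
2. Apply Lemma 4 successively for those $\ell=8,16,32,\dots$ that are below $\ln(16n)$. The failure probabilities sum to at most $1/4$. On success, the stage ends at a time $j$ with $M_j\le1/(16n)$. Since $\sum\ell\le2\ln(16n)$ and $\sum1/\ell\le1/4$, it takes $O(\tau\log n+\tau^2)$ steps.
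3. Take $\tau\lceil\log(16n)\rceil$ further steps, ending at time $t$. Since $\mu_j=\mu_tK_{t,j}$, every $x$ has $K_{t,j}(x,S_j)\le M_j+\delta(K_{t,j})\le1/(8n)$. By (5), $S_t$ is empty except with probability $1/8$.

The total failure probability is at most $1/2$, and the total length is $O(\tau^2+\tau\log n)$.

For the third term, induction on $j$ shows that $x\in S_j$ implies $K_{j,0}(x,S_0)\ge U_1\cdots U_j$. The values of $K_{\tau,0}(\cdot,S_0)$ differ by at most $1/2$, so after complementing if necessary they are all at most $3/4$. If $U_1,\dots,U_\tau$ all exceed $1-1/(4\tau)$, their product exceeds $3/4$, and $S_\tau$ is empty. Each block of $\tau$ steps thus causes absorption with probability at least $(4\tau)^{-\tau}$, and $(4\tau)^\tau$ blocks suffice. □

One might hope to remove the delay by a better analysis or a better rule. The next theorem excludes both, as long as only event bounds are carried forward. Its examples repeat a single action and never produce a negative mass.

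**Theorem 2** *There is an absolute constant $c>0$ with the following property. For all $n\ge2$ and $\tau\ge1$, there are an exact action $P$ on at most $n$ states, with $\delta(P^\tau)\le1/2$, and an event $A$, such that repeating $P$ gives $I_t(A)\ge0.9$ for all*

$$t\le T'=c\,\tau\min\{n,\ \tau+\log n,\ \tau^{\tau/5}\}.$$

*The action has a joint realization, so the same bound holds for every stepwise scheme.*

**Proof:** We may assume that $\tau$ exceeds any fixed constant. For smaller $\tau$, take $c$ so small that $T'<1$, and use an action on two states that sends both to the same state.

*Case 1: $\log n\le\tau$.* Put $r=\min\{n,\lfloor\tau/6\rfloor\}$ and $q=\lfloor\tau/(3r)\rfloor$. Then $r,q\ge2$ and $\tau/6\le qr\le\tau/3$. The states are $0,\dots,r-1$. The action rotates $x$ to $x-1$ modulo $r$, except that from state $0$, with probability $1/q$, it draws a uniformly random state instead. Only one state has a random outcome, so there is a joint realization.

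Fix $x$ and $y$. In $qr$ steps, pure rotation from $x$ leaves state $0$ exactly $q$ times. For each of these occasions there is one way to end at $y$ by drawing then and at no other time. Such a path declines to draw at most $q$ times. Hence

$$P^{qr}(x,y)\ge q\cdot\frac1{qr}\Big(1-\frac1q\Big)^q\ge\frac1{4r},$$

and $\delta(P^\tau)\le(3/4)^3<1/2$.

The stationary distribution $\pi(x)$ is proportional to $1-x/(qr)$. Every atom is at most $4/(3r)\le2/3$, so some event $A$ has $1/3\le\pi(A)\le2/3$. Take all $\mu_j=\pi$. Only $x=0$ contributes to (6), and $p_j(0)$ is within $1/q$ of 0 or 1. Thus $E\Delta_j^2\le16/(9r^2q)$. Absorption requires $|M_t-M_0|\ge1/3$, so by Chebyshev's inequality,

$$1-I_t(A)\le\frac{16t}{r^2q}\le\frac{96t}{r\tau}.$$

Since $r\ge\min\{n,\tau+\log n\}/24$, this proves the case.

*Case 2: $\log n>\tau$.* Put $k=\lfloor\tau/2\rfloor$ and $N=\lfloor\min\{\log n,\tau^{\tau/5}\}/64\rfloor$. A *pattern* is a vector of length $k$ of one of two kinds.

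- The entry in one position $g$ is $1/2$, and the others are 1. Its cost is $g$.
- Some $\lceil k/2\rceil$ entries are $1-2/k$, and the others are 1. Its cost is $2k$.

The entries of each pattern have product at most $1/2$. The sum of $2^{-\text{cost}}$ over all patterns is at most $(1-2^{-k})+2^k2^{-2k}=1$. A *word* is a concatenation of $N$ patterns of total cost at most $60N$, so there are at most $2^{60N}$ words.

The states are the suffixes of words, including the empty suffix $o$. Because $N\ge\lfloor\tau/64\rfloor$ and $\tau$ is large, their number is at most $1+Nk2^{60N}\le2^{64N}\le n$. The action takes $(w_1,w_2,\dots)$ to $(w_2,\dots)$ with probability $w_1$, and to $o$ otherwise. It fixes $o$. In $\tau$ steps a suffix either runs out or passes through a whole pattern. So $P^\tau(x,o)\ge1/2$ for all $x$, which gives $\delta(P^\tau)\le1/2$.

Realize all transitions with a single uniform variable $V$, letting a suffix advance when $V\le w_1$. For any event $B$, the events $\Gamma(x)\subseteq B$ are nested. Indeed, they are upper intervals of $V$ if $o\in B$, and lower intervals otherwise. This is therefore a joint realization.

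Take $A=\{o\}$. Every $Z_t$ in Lemma 1 contains $o$, so $I_t(A)=\Pr(Z_t\ne\{o\})$. For $t<Nk$, this is at least the probability that some word dominates $(V_1,\dots,V_{Nk})$ entry by entry.

Split these variables into $N$ consecutive groups of $k$, and choose the cheapest dominating pattern for each group. If a group has none, at least half of its entries exceed $1-2/k$. This has probability at most $2^k(2/k)^{k/2}=(8/k)^{k/2}$. Counting the cost of such a group as zero, the expected cost of a group is at most $\sum_gg2^{-g}+2k2^{-k}\le3$. By Markov's inequality,

$$I_t(A)\ge1-\tfrac3{60}-N(8/k)^{k/2}\ge0.9$$

for large $\tau$, since $N\le\tau^{\tau/5}$. Finally, $Nk>T'$ when $c$ is small. □

The two examples are slow for different reasons. In the first, the set (3) changes size by at most one state at a time and must diffuse to absorption, as in the population model of [Moran, 1958]. In the second, each starting state is quickly forgotten, but for most runs of luck there is some starting state that survives.

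If $\log n\le\tau^{\tau/5}$, then $\tau+\log n\le3\tau^{\tau/5}$, and both $T$ and $T'$ are $\Theta(\tau\min\{n,\tau+\log n\})$. For larger $n$, both are $\tau^{\Theta(\tau)}$ as $\tau$ grows.

## 6 Levels of Imprecision

An imprecise action introduces fresh ignorance at every step, and the recovery time determines how much accumulates. Call an action *$\varepsilon$-precise* if $1-Bel(A|x)-Bel(\bar A|x)\le\varepsilon$ for all $A$ and $x$.

Suppose a plan consists of $\varepsilon$-precise actions, and some consistent exact plan is $\tau$-mixing. Replacing its matrices one at a time by other consistent matrices moves the final distribution by at most $\varepsilon\sum_{j\ge0}2^{-\lfloor j/\tau\rfloor}=2\varepsilon\tau$. This standard perturbation argument (see [Škulj, 2016]) gives

$$J_t\le2^{-\lfloor t/\tau\rfloor}+4\varepsilon\tau.\tag{7}$$

For the projected ignorance, the recovery time takes the place of $\tau$.

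**Theorem 3** *Let $0<\varepsilon<1$, and let $T$ and $T'$ be as in Theorems 1 and 2.*

1. *Every plan of $\varepsilon$-precise actions on at most $n$ states that has a consistent $\tau$-mixing exact plan satisfies $I_t\le2^{-\lfloor t/T\rfloor}+4\varepsilon T$.*
2. *Some such plan, repeating one action, has $I_t\ge0.9(1-e^{-\varepsilon T'})$ for all $t$. This lower bound holds for every stepwise scheme.*

**Proof:** Run (3) from $A$ for the given plan, using $U_j$. Run it also for the exact plan, using $U_j+\varepsilon$ modulo 1, and call the resulting sets $S^\circ_j$.

Each action's belief is at least the corresponding exact probability minus $\varepsilon$. The inclusion $S_{j-1}\supseteq S^\circ_{j-1}$ therefore persists through step $j$ if $U_j<1-\varepsilon$. It also persists if $S^\circ_{j-1}$ is absorbed. Since $U_j$ is independent of $S^\circ_{j-1}$, Theorem 1 bounds the probability that the inclusion ever fails by $\varepsilon\sum_{j\ge0}2^{-\lfloor j/T\rfloor}=2\varepsilon T$. So $L_t(A)$ is at least its value for the exact plan minus $2\varepsilon T$. Applying this to $A$ and $\bar A$ proves the first part.

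For the second part, take $P$ and $A$ from Theorem 2, and set $Bel(B|x)=(1-\varepsilon)P(x,B)$ for $B\ne\Omega$. This action is $\varepsilon$-precise, and $P$ is consistent with it. It has a joint realization: with probability $\varepsilon$ set every $\Gamma(x)$ to $\Omega$, and otherwise use the realization of $P$. The sets $Z_t$ of Lemma 1 thus follow those of $P$, restarting from $\Omega$ with probability $\varepsilon$ at each step. Count time 0 as a restart. At any time, the last restart was at most $T'$ steps ago with probability at least $1-e^{-\varepsilon T'}$. Theorem 2 and Lemma 1 complete the proof. □

For example, let $n=\tau$ be large and $\varepsilon=\tau^{-3/2}$. By (7), the true ignorance is at most $4/\sqrt\tau$ in the limit. Yet every stepwise scheme may be forced to report an interval of width at least $0.9-o(1)$ forever.

[Chrisman, 1992] suggests that a system could use the ignorance shown by its projections to adjust its level of abstraction. Theorem 3 shows that such a system can be misled. A wide interval may come almost entirely from the projection, while the model is already precise enough to answer the question.

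## 7 Conclusion

For exact $\tau$-mixing plans with $\log n\le\tau^{\tau/5}$, Chrisman's rule has worst-case recovery time $\Theta(\tau\min\{n,\tau+\log n\})$, and this is optimal among stepwise schemes. The same quantity measures how strongly the rule amplifies small imprecision in the actions. As a statement about Markov chains, Theorem 1 says that the evolving set process of an irreducible $n$-state chain is absorbed in expected time $O(\tau^2+\tau\log n)$ whenever the time reversal of the chain is $\tau$-mixing.

The constants have not been optimized, and for $\log n>\tau^{\tau/5}$ the recovery time is determined only up to a constant in the exponent. The quadratic example relies on rotation. It remains open whether a single repeated reversible action can be as slow.

## References

[Chrisman, 1992] Lonnie Chrisman. Abstract probabilistic modeling of action. In *First International Conference on Artificial Intelligence Planning Systems*, 1992.

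[de Cooman et al., 2009] Gert de Cooman, Filip Hermans, and Erik Quaeghebeur. Imprecise Markov chains and their limit behaviour. *Probability in the Engineering and Informational Sciences*, 23, 2009.

[Diaconis and Fill, 1990] Persi Diaconis and James Allen Fill. Strong stationary times via a new form of duality. *Annals of Probability*, 18, 1990.

[Erb, 2023] Raphael Erb. Bounds on mixing time for time-inhomogeneous Markov chains. arXiv:2309.14790, 2023.

[Ha and Haddawy, 1996] Vu Ha and Peter Haddawy. Theoretical foundations for abstraction-based probabilistic planning. In *Twelfth Conference on Uncertainty in Artificial Intelligence*, 1996.

[Harris, 1960] T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society*, 56, 1960.

[Montenegro, 2006] Ravi Montenegro. Duality and evolving set bounds on mixing times. arXiv:math/0607031, 2006.

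[Moran, 1958] P. A. P. Moran. Random processes in genetics. *Proceedings of the Cambridge Philosophical Society*, 54, 1958.

[Morris and Peres, 2005] Ben Morris and Yuval Peres. Evolving sets, mixing and heat kernel bounds. *Probability Theory and Related Fields*, 133, 2005.

[Škulj, 2007] Damjan Škulj. Regular finite Markov chains with interval probabilities. In *Fifth International Symposium on Imprecise Probability: Theories and Applications*, 2007.

[Škulj, 2016] Damjan Škulj. Perturbation bounds and degree of imprecision for uniquely convergent imprecise Markov chains. arXiv:1602.08901, 2016.

[Smets, 1993] Philippe Smets. Belief functions: The disjunctive rule of combination and the generalized Bayesian theorem. *International Journal of Approximate Reasoning*, 9, 1993.

## Appendix: Proof of Lemma 4

The idea is to weight the law of $U_1,\dots,U_s$ by $M_s$. Under the weighted law, $\sum_j\ln(1/U_j)$ is almost always unusually large, provided the set stays small. Ordinary values of this sum must then carry very little of the expectation of $M_s$.

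**Proof:** If $M_0=0$, then $M_s=0$ almost surely, so assume $M_0>0$. Below, $\Pr$ and $E$ refer to the original law.

*Step 1: the weighted law.* We use the coupling of [Diaconis and Fill, 1990]. Under a new law $Q$, let $X_0,\dots,X_s$ be a Markov chain with $X_0\sim\mu_0(\cdot\mid S_0)$ and

$$Q(X_j=x\mid X_{j-1}=y)=\frac{\mu_j(x)K_j(x,y)}{\mu_{j-1}(y)}.$$

Its path probabilities are

$$Q(x_0,\dots,x_s)=\frac{\mathbf 1\{x_0\in S_0\}}{M_0}\,\mu_s(x_s)\prod_{j=1}^sK_j(x_j,x_{j-1}).\tag{8}$$

Let $V_1,\dots,V_s$ be independent uniform variables, independent of the path. Generate the sets by (3), using $U_j=p_j(X_j)V_j$. If $X_{j-1}\in S_{j-1}$, then $p_j(X_j)\ge K_j(X_j,X_{j-1})>0$ and $X_j\in S_j$. So the construction is well defined.

Given the path and the earlier variables, $U_j$ has density $\mathbf 1\{X_j\in S_j\}/p_j(X_j)$. Multiply (8) by these densities, reading $0/0$ as 0, and sum over $x_0,x_1,\dots,x_s$ in that order. The sum over $x_{j-1}\in S_{j-1}$ produces $p_j(x_j)$, which cancels a denominator. The last sum produces $M_s$. Thus, for every event $F$ determined by the $U_j$,

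$$E[M_s\mathbf 1_F]=M_0\,Q(F).\tag{9}$$

*Step 2: one block.* Divide the $s$ steps into $b$ blocks of length $k=3\tau$. Write

$$Y_i=X_{ik},\qquad\nu_i=\mu_{ik},\qquad R_i=K_{ik,(i-1)k},$$

$$h_i(x)=R_i(x,S_{(i-1)k}),\qquad W_i=\prod_{j=(i-1)k+1}^{ik}p_j(X_j).$$

Then $\delta(R_i)\le1/8$, and the $\nu_i$-average of $h_i$ is $M_{(i-1)k}$. Let $\mathcal G_i$ be generated by the $X_j$ and $U_j$ with $j\le ik$.

Condition on $\mathcal G_{i-1}$ and on the path within block $i$. The factor $W_i$ cancels the denominators in the joint density of that block's $U_j$. The conditional expectation of $W_i$ is therefore the probability, under the original law, that the block's sets contain the given path. By (5), this is at most $h_i(Y_i)$.

Given $\mathcal G_{i-1}$, the state $Y_i$ has law $R_i^*(Y_{i-1},\cdot)$, where

$$R_i^*(y,x)=\nu_i(x)R_i(x,y)/\nu_{i-1}(y).$$

Put $d_i(y)=\|R_i^*(y,\cdot)-\nu_i\|$, with $d_i(y)=0$ if $\nu_{i-1}(y)=0$. Let $\theta=4/\ell\le1$. Two applications of Jensen's inequality give

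$$E_Q[W_i^\theta\mid\mathcal G_{i-1}]\le\sum_xR_i^*(Y_{i-1},x)h_i(x)^\theta\le d_i(Y_{i-1})+M_{(i-1)k}^\theta.$$

On the event $G_i=\{M_{(i-1)k}\le e^{-\ell/2}\}$, the last term is at most $e^{-2}<1/4$. Define

$$D_i=d_i(Y_{i-1})+\tfrac14,\qquad D=\prod_iD_i,\qquad W=\prod_iW_i,\qquad G=\bigcap_iG_i.$$

Both $G_i$ and $D_i$ are determined by $\mathcal G_{i-1}$. Conditioning successively, from the last block to the first, yields

$$E_Q[\mathbf 1_GW^\theta/D]\le1.\tag{10}$$

*Step 3: the product $D$.* The reversed chain need not mix quickly from every state, so $d_i$ may be large in places. It is small on average, however:

$$\sum_y\nu_{i-1}(y)d_i(y)=\sum_x\nu_i(x)\|R_i(x,\cdot)-\nu_{i-1}\|\le\tfrac18.$$

Both sums equal $\frac12\sum_{x,y}\nu_i(x)|R_i(x,y)-\nu_{i-1}(y)|$. The inequality holds because $\nu_{i-1}$ is a mixture of the rows of $R_i$, and so is within $1/8$ of each row. For the same reason, every $x$ satisfies

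$$\sum_yR_i(x,y)\big(d_i(y)+\tfrac14\big)\le\tfrac18+\tfrac18+\tfrac14=\tfrac12.$$

Drop the indicator in (8) and sum over $y_0,y_1,\dots$ in order. This gives

$$M_0E_QD\le\sum_{y_0,\dots,y_b}\nu_b(y_b)\prod_{i=1}^bR_i(y_i,y_{i-1})\big(d_i(y_{i-1})+\tfrac14\big)\le2^{-b}.\tag{11}$$

By (10), (11), Cauchy–Schwarz, and $M_0\le1$,

$$M_0E_Q[\mathbf 1_GW^{\theta/2}]\le2^{-b/2}.$$

Put $a=b\ell/32$. If $\ln(1/W)\le2a$, then $W^{\theta/2}\ge e^{-b/8}$. Since $b\ge15\ell$,

$$M_0\,Q\big(G\cap\{\ln(1/W)\le2a\}\big)\le e^{b/8}2^{-b/2}\le e^{-b/5}\le e^{-3\ell}.\tag{12}$$

*Step 4: comparing the two laws.* Let $F=\{\sum_j\ln(1/U_j)\le s+a\}$. The choice of $b$ gives

$$\frac{a^2}s=\frac{b\ell^2}{3072\,\tau}\ge6\ell.$$

Under the original law, the $\ln(1/U_j)$ are independent exponential variables with mean and variance 1. So $\Pr(\bar F)\le s/a^2\le1/(6\ell)$.

Under $Q$,

$$\sum_j\ln(1/U_j)=\ln(1/W)+\sum_j\ln(1/V_j).$$

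On $F$, therefore, either $\ln(1/W)\le2a$ or $\sum_j\ln(1/V_j)\le s-a$. A standard exponential variable $\xi$ has $Ee^{\lambda(1-\xi)}=e^\lambda/(1+\lambda)\le e^{\lambda^2/2}$ for $\lambda\ge0$. The second alternative thus has probability at most $e^{-a^2/(2s)}\le e^{-3\ell}$. Together with (9) and (12), this gives

$$E[M_s\mathbf 1_{F\cap G}]\le2e^{-3\ell}.$$

The maximal inequality for nonnegative martingales gives $\Pr(\bar G)\le M_0e^{\ell/2}\le e^{-\ell/2}$. Applying Markov's inequality on $F\cap G$, we obtain

$$\Pr(M_s>e^{-2\ell})\le\frac1{6\ell}+e^{-\ell/2}+2e^{-\ell}\le\frac1\ell$$

for $\ell\ge4$. □
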